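# Optimal Rates for Group-Conditional Conformal Calibration under Targeted Data Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified defenses for conformal prediction (CP) against data poisoning guarantee marginal coverage. We determine the cost of keeping coverage near its target on every member of an arbitrary family $\mathcal G$ of overlapping groups. The adversary knows the test sample and replaces $c\ge1$ of $n$ calibration samples. Coverage error is two-sided, weighted by group mass, and averaged over the data and the random seeds.

We fix a bounded score, a target coverage of at least $3/4$, and a small tolerance on inefficiency that excludes trivial sets. Up to constants independent of $\mathcal G$, $n$ and $c$, the optimal curves of worst-case error against budget are then

$$c\ \mapsto\ \min\{1,\ \gamma(k)+ck/n\},\qquad k=1,2,\dots,$$

where $\gamma$ is a discrepancy parameter of $\mathcal G$. A partition-and-vote procedure attains each curve, and every procedure lies above one of them. With $\eta=c/n$, the minimax error has order $\eta$ for marginal coverage and $\eta^{(d+1)/(3d+1)}$ for halfspaces in $\mathbb R^d$. For the worst family of $M$ groups it has order $(\eta\log M)^{1/3}$, when $\eta^{-2}\le M\le e^{1/\eta}$.

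## 1 Introduction

Conformal prediction (Vovk et al., 2005) turns the scores of a trained model into sets that contain the true label with probability $1-\epsilon$. This probability is an average over the population, so it can hide poor coverage on a subpopulation. Group-conditional CP asks for the target coverage on each of many overlapping groups (Barber et al., 2021; Jung et al., 2023; Gibbs et al., 2025).

These guarantees assume clean data. RPS (Scholten & Günnemann, 2025) and `JointCP` (Anonymous, 2026) defend CP against poisoning by partitioning the data and voting. Their coverage guarantees are marginal, and the `JointCP` paper lists group-conditional coverage under poisoning as its first open direction.

Their design also raises a question. Partitioning the training set is a natural way to contain a black-box learner. The case for partitioning the *calibration* set is less clear, because $c$ replaced scores move an empirical quantile by only $c$ ranks. Is calibration partitioning ever the best defense?

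We answer both questions together. For group-conditional coverage, partitioning the calibration set is optimal up to constants, for every family of groups and at all positive budgets simultaneously. The family enters only through its *balancing number* $\gamma(k)$. This measures how well any $k$ points can be given real weights that nearly cancel on every group.

**(Upper bound).** We give a procedure, `GroupCP`, whose calibration splits have size proportional to $k$. Its coverage error is $O(\gamma(k)+ck/n)$, even if the adversary sees the test sample and all random seeds. There is no logarithmic factor, and $\mathcal G$ may be infinite. If the score is trained on $m_1$ splits, $c_{tr}$ poisoned training samples add at most $2c_{tr}/m_1$.

**(Lower bound).** Suppose that a procedure returns informative sets and has clean error below a small multiple of $\gamma(k)$. Then $c$ relabeled samples can move even its *marginal* coverage by $\Omega(\min\{1,ck/n\})$. The procedure may use its data in any way.

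The constants depend only on $\epsilon\le1/4$ and on the efficiency tolerance defined in Section 2. Our contributions are as follows.

- For a fixed bounded score, we characterize the achievable curves of coverage error against poisoning budget, for every family of groups or bounded weights (Theorem 3.4).
- We certify group-conditional coverage and set size under joint training and calibration poisoning (Theorem 3.2).
- We derive tight rates for standard families, including a cube-root law for finite families (Corollary 4.1).

## 2 Background and Problem Setup

### 2.1 Group-Conditional Conformal Prediction

The training set, the calibration set $\mathbb D$ of size $n$, and the test sample $(X,Y)$ are drawn i.i.d. from a distribution $P$ on $\mathbb X\times\mathbb Y$.

**(1) Scores and sets.** A model supplies a score $s:\mathbb X\times\mathbb Y\to(0,1]$. A *cut* is an interval $T=(0,\tau)$ or $T=(0,\tau]$, with threshold $\tau\in[0,1]$. A calibration procedure maps $\mathbb D$, an input $x$ and a random seed to a cut $T$. It outputs $\mathbb C(x)=\{y:s(x,y)\in T\}$.

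**(2) Groups.** Let $\mathcal G$ be a family of functions $g:\mathbb X\to[-1,1]$ that contains the constant $1$. We identify a group with its indicator. For measurability, we assume that $\mathcal G$ has a countable subfamily that is dense under pointwise convergence. As in Gibbs et al. (2025), the coverage deviation on $g$ is

$$\mathbb E\big[g(X)\big(\mathbf 1\{Y\in\mathbb C(X)\}-(1-\epsilon)\big)\big]. \tag{1}$$

For a group, this is its mass times the error in its conditional coverage.

**(3) Efficiency.** Returning $\mathbb Y$ with probability $1-\epsilon$ and $\emptyset$ otherwise makes (1) vanish, so set size must be constrained. We use the loss

$$\rho(\tau,s)=\tau+(s-\tau)_+/\epsilon .$$

This is the pinball loss, up to scaling and a term free of $\tau$. For absolute residuals it is half of the usual interval score, which is width plus a penalty for misses. A procedure is **$\theta$-efficient** if, on clean data from every $P$,

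$$\mathbb E\rho(\tau,s(X,Y))\le\min_{q\in[0,1]}\mathbb E\rho(q,s(X,Y))+\theta. \tag{2}$$

The minimum is attained at the marginal quantile that split CP estimates.

### 2.2 Threat Model

**Adversary.**

- **Knowledge.** It sees $P$, all data, the test sample $(X,Y)$ and all seeds. Pointwise certificates, such as those of RPS and `JointCP`, protect against this adversary, since they allow a different attack on each test sample.
- **Capability.** It replaces up to $c_{tr}$ training samples and $c$ calibration samples by arbitrary samples.
- **Objective.** It tries to push coverage below or above the target on some group.

**Defender.** The defender wants efficient sets and a small deviation (1) under every attack. For a fixed score, the **degradation curve** of a procedure is

$$\mathrm{Err}(c)=\sup_P\ \sup_{\text{attacks of budget }c}\ \sup_{g\in\mathcal G}\ \Big|\mathbb E\big[g(X)\big(\mathbf 1\{Y\in\mathbb C'(X)\}-(1-\epsilon)\big)\big]\Big|,$$

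where $\mathbb C'$ is computed from the poisoned data. The clean error is $\mathrm{Err}(0)$.

This quantity also governs one-sided guarantees. Suppose that $\mathcal G$ is a family of groups closed under complement, and that coverage is at least $1-\epsilon$ on every group under every attack. Then $\mathrm{Err}(c)$ equals the worst marginal over-coverage.

## 3 GroupCP: An Optimal Defense for Group-Conditional Coverage

### 3.1 Overview

For points $x_1,\dots,x_k$ and $u\in\mathbb R^k$, write $\|u\|_{\mathcal G}=\sup_{g\in\mathcal G}|\sum_iu_ig(x_i)|$. The **balancing number** of $\mathcal G$ is

$$\gamma(k)=\sup_{x_1,\dots,x_k\in\mathbb X}\ \min_{u\ne0}\ \frac{\|u\|_{\mathcal G}}{\|u\|_1}. \tag{3}$$

It is nonincreasing, and $\gamma(1)=1$. Restricting $u$ to signs would give the usual combinatorial discrepancy divided by $k$. The parameter is classical in dual form: it is the largest margin at which the symmetric convex hull of $\mathcal G$ shatters $k$ points (see Mendelson & Vershynin, 2003).

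Voting over splits of size about $k$ costs about $ck/n$ under attack. We therefore need an efficient individual CP with error about $\gamma(k)$. Estimating coverage on each group is not accurate enough, since $\gamma(k)$ can be far below the sampling error $k^{-1/2}$.

Instead, we impose the group constraints on the split together with the test point, using the dual quantile regression of Gibbs et al. (2025). The test point may then influence its own threshold so much that the set becomes trivial. We control this by replacing a small fraction of the scores with noise.

### 3.2 GroupCP

The parameters are a tolerance $\lambda>0$, a noise rate $p\in(0,1)$, and positive integers $m_1$, $m_2$ and $N\ge2$. Samples are assigned to splits by position.

**(1) Train on disjoint splits.** Train one score on each of $m_1$ training splits. A fixed score corresponds to $m_1=1$ and $c_{tr}=0$.

**(2) Add noise on each calibration split.** Take $m_2$ disjoint calibration splits of size $N-1$. Steps (2) and (3) are run for each pair of a score $s$ and a calibration split.

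Let $(x_i,s_i)_{i<N}$ be the inputs and scores in the split, and let $x_N$ be the test input. Draw independent $B_i\sim\mathrm{Bernoulli}(p)$ and $V_i\sim\mathrm{Unif}(0,1)$ for $i\le N$, and draw $U\sim\mathrm{Unif}(0,1)$. For a candidate label $y$, put $s_N=s(x_N,y)$ and

$$v_i=(1-B_i)s_i+B_iV_i,\qquad i\le N.$$

**(3) Build the individual set.** Let $\hat u$ be the solution of smallest Euclidean norm to

$$\max\big\{\langle u,v\rangle:\ u\in[-\epsilon,1-\epsilon]^N,\ \|u\|_{\mathcal G}\le\lambda N\big\}. \tag{4}$$

Include $y$ if $\hat u_N+\epsilon<U$. By Lemma A.1, the accepted scores form a cut.

**(4) Vote at a random level.** Put $m=m_1m_2$, and let $\mathrm{vote}(y)$ count the individual sets that contain $y$. Draw $R$ uniformly from $\{1,\dots,m\}$ and return

$$\mathbb C_*=\{y:\mathrm{vote}(y)\ge R\}.$$

For a fixed score, $\mathbb C_*$ comes from the $R$-th largest cut. We write $\tau_*$ for its threshold.

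### 3.3 Coverage Guarantee

All proofs are in Appendix B.

**Theorem 3.1 (Clean data).** *There is an absolute constant $C_0\ge1$ such that the following hold for every $P$ and $\mathcal G$.*

*(i) The deviation (1) of $\mathbb C_*$ is at most $\lambda$ in absolute value, for every $g\in\mathcal G$.*

*(ii) Suppose that the score is fixed and that, for some $k$,*

$$\lambda\ge C_0\,\gamma(k)/p^2,\qquad N\ge C_0\,k\,p^{-3}\log(2/p). \tag{5}$$

*Then every finite combination $f=\sum_gw_gg$ satisfies*

$$\mathbb E\rho(\tau_*,s(X,Y))\le\mathbb E\rho(f(X),s(X,Y))+\frac{12p+\lambda\|w\|_1}{\epsilon}. \tag{6}$$

**Remark.** Part (i) is the exchangeability argument of Gibbs et al. (2025). The work is in part (ii). It compares the output with thresholds that vary by group, which is more than (2) requires.

For the poisoned setting, put $\kappa=c_{tr}/m_1+c/m_2$. From the clean votes, define

$$\mathbb C_{\rm in}=\{y:\mathrm{vote}(y)\ge R+\kappa m\},\qquad \mathbb C_{\rm out}=\{y:\mathrm{vote}(y)\ge R-\kappa m\}.$$

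**Theorem 3.2 (Training and calibration poisoning).** *Under every attack, the output $\mathbb C_*'$ satisfies $\mathbb C_{\rm in}\subseteq\mathbb C'_*\subseteq\mathbb C_{\rm out}$. Moreover:*

*(i) The deviation (1) of $\mathbb C_*'$ is at most $\lambda+2\kappa$ in absolute value. Every group $A\in\mathcal G$ of positive mass has certified coverage*

$$\Pr[Y\in\mathbb C_{\rm in}\mid X\in A]\ge1-\epsilon-\frac{\lambda}{\Pr[X\in A]}-\kappa .$$

*(ii) For every probability measure $\nu$ on $\mathbb Y$, the certified size satisfies $\mathbb E\nu(\mathbb C_{\rm out})\le\mathbb E\nu(\mathbb C_*)+\kappa$.*

*(iii) Under the assumptions of Theorem 3.1(ii), the poisoned threshold satisfies (6) with $2\kappa/\epsilon$ added on the right.*

**Remark.** Running at level $\epsilon-\lambda/\delta-\kappa$, when this is positive, certifies coverage $1-\epsilon$ on every group of mass at least $\delta$.

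### 3.4 Optimality

For the optimality results we identify a label with its score, so $\mathbb Y=(0,1]$ and $s(x,y)=y$. The lower bound needs much less than efficiency. Let $\mathcal P_0$ consist of the distributions in which $X$ has finite support and

$$Y\mid X=x\ \sim\ (1-\beta_x)\,\mathrm{Unif}(0,1/8]+\beta_x\,\mathrm{Unif}(0,1],\qquad0\le\beta_x\le\epsilon/2 .$$

For these distributions, the set $(0,1/8]$ already over-covers at every $x$. Call a procedure with arbitrary set outputs **informative** if its expected length on clean data is at most $1/2$ for every $P\in\mathcal P_0$.

Every $\theta$-efficient procedure with $\theta\le1/8$ is informative. Indeed $\tau\le\rho(\tau,Y)$, and $\mathbb E\rho(1/8,Y)\le1/8+1/4$ on $\mathcal P_0$.

**Theorem 3.3 (Accuracy on groups forces vulnerability).** *Let $\epsilon\le1/4$. Suppose that an informative procedure on $n$ samples has $\mathrm{Err}(0)<\epsilon\gamma(k)/400$. Then $k\le32n$, and for every $c\ge1$,*

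$$\mathrm{Err}(c)\ge10^{-5}\,\epsilon\,\min\{1,\ ck/n\}.$$

*The bound is witnessed by $g=1$, and by an attack that only changes labels and does not see the seed.*

**Remark.** If $\mathcal G$ contains $d$ linearly independent functions, then $\gamma(d)>0$. So any informative procedure with exact clean coverage on $\mathcal G$ suffers error of order $\epsilon$ from $\lceil n/d\rceil$ poisoned samples.

We can now state the main result. Put

$$\Psi_k(c)=\min\{1,\ \gamma(k)+ck/n\}.$$

**Theorem 3.4 (All optimal degradation curves).** *Fix $0<\epsilon\le1/4$ and $0<\theta\le1/8$. There is a constant $K=O\big((\epsilon\theta)^{-3}\log\frac1{\epsilon\theta}\big)$ such that the following hold for every $\mathcal G$ and every $n\ge K$.*

*(i) For every $k$, some $\theta$-efficient instance of `GroupCP` has $\mathrm{Err}(c)\le K\Psi_k(c)$ for all $c\ge1$. Under attack, it satisfies (2) with $\theta+K\Psi_k(c)/\epsilon$ in place of $\theta$.*

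*(ii) For every informative procedure, there is a $k$ such that $\mathrm{Err}(c)\ge10^{-6}\epsilon\,\Psi_k(c)$ for all $c\ge1$.*

*In particular, for every $c\ge1$,*

$$10^{-6}\epsilon\,\min_k\Psi_k(c)\ \le\ \inf_{\theta\text{-efficient procedures}}\mathrm{Err}(c)\ \le\ K\min_k\Psi_k(c). \tag{7}$$

**Remark.** The integer $k$ in (ii) does not depend on $c$. Given any informative defense, a single partition-and-vote defense therefore matches it up to a constant at every positive budget. Choosing the split size is, up to constants, the only trade-off available to the defender.

## 4 Consequences

### 4.1 Rates for Concrete Families

**Corollary 4.1.** *Fix $\epsilon$ and $\theta$ as in Theorem 3.4. Let $n\ge K$, $1\le c\le n$ and $\eta=c/n$. The minimax error in (7) has the following order. Each family includes the constant $1$. In rows 4 and 5 the constants may also depend on $d$ and $\alpha$.*

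| | Family $\mathcal G$ | Minimax error |
|---|---|---|
| 1 | Marginal coverage only | $\Theta(\eta)$ |
| 2 | Any family whose span has dimension $d$ | $O(d\eta)$ |
| 3 | Worst family of at most $M$ groups on an infinite $\mathbb X$, for $\max\{2,\eta^{-2}\}\le M\le e^{1/\eta}$ | $\Theta((\eta\log M)^{1/3})$ |
| 4 | Halfspaces in $\mathbb R^d$ | $\Theta(\eta^{(d+1)/(3d+1)})$ |
| 5 | Unit ball of $\alpha$-Hölder weights on $[0,1]^d$ | $\Theta(\eta^{\alpha/(\alpha+d)})$ |
| 6 | Any family of groups with infinite VC dimension | $\Theta(1)$ |

**Remark.** These rates depend on $n$ and $c$ only through $\eta$, so more data does not help at a fixed poisoning fraction. They also apply at $c=1$. With $n^2$ suitable groups, a single poisoned sample forces error of order $(\log n/n)^{1/3}$.

### 4.2 Comparison with JointCP and RPS

*(i) Objective.* Those methods certify marginal coverage or the stability of individual sets. We control coverage from both sides on a whole family of groups.

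*(ii) Method.* `GroupCP` uses the grid of training and calibration splits from `JointCP`. It replaces the quantile in each split by (4), and the two fixed voting levels by one random level.

*(iii) Theory.* Their results are guarantees for particular defenses. Theorems 3.3 and 3.4 also bound what any informative defense can achieve.

## 5 Related Work

**Conditional coverage.** Barber et al. (2021) established limits of distribution-free conditional inference. Jung et al. (2023) used quantile regression for overlapping groups. Gibbs et al. (2025) obtained exact coverage for finite-dimensional families and quantified the error of regularized fits for larger ones. The randomized dual rule in Step (3) is theirs. Areces et al. (2024) and Bairaktari et al. (2025) studied optimal error conditionally on the calibration set. All of these works assume clean data.

**Poisoning.** Levine & Feizi (2021) certified classifiers by partition aggregation. Wang et al. (2022) conjectured that the tolerable poisoning fraction is inversely proportional to the clean sample requirement. Theorem 3.4 is a worst-case statement of this kind for group coverage, and does not address their pointwise conjecture. Hanneke et al. (2022) and Chornomaz et al. (2025) found the rates $\Theta(d\eta)$ and $\tilde\Theta(\sqrt{d\eta})$ for realizable and agnostic classification in VC dimension $d$. Our lower bound borrows the idea of a product prior over coins from Chornomaz et al. Zhang et al. (2026) studied the length of split conformal intervals under Huber contamination.

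**Tools.** Random voting levels appear in Gasparin & Ramdas (2024). Chornomaz et al. use a related monotone coupling to make randomness public. The noise in Step (2) is randomized response (Warner, 1965), which we use to bound the size of a full conformal set. The absence of logarithms in (7) relies on the entropy bound of Mendelson & Vershynin (2003).

## 6 Conclusion

For a fixed score and efficiency tolerance, one discrepancy parameter determines the cost of group-conditional coverage under targeted poisoning. Partitioning the calibration set attains every optimal degradation curve up to constants. Rich families of groups raise the error from linear in the poisoning fraction to a fractional power of it.

## A Prerequisites

The main theorems use two published inequalities.

**Fact 1 (Mendelson & Vershynin, 2003, Theorem 1).** A set $\sigma\subseteq[N]$ is *$t$-shattered* by $\mathcal A\subseteq[0,1]^N$ if there are levels $(h_i)_{i\in\sigma}$ with the following property. For each $\sigma'\subseteq\sigma$, some $a\in\mathcal A$ has $a_i\le h_i$ on $\sigma'$ and $a_i\ge h_i+t$ on $\sigma\setminus\sigma'$. Let $\mathrm{vc}(\mathcal A,t)$ be the largest size of such a set.

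There are absolute constants $c_1,C_1>0$ such that, for $0<t<1$, the set $\mathcal A$ has a $t$-net of size at most $(2/t)^{C_1\mathrm{vc}(\mathcal A,c_1t)}$ in the norm $(\frac1N\sum_ia_i^2)^{1/2}$.

**Fact 2 (Bernstein's maximal inequality; Boucheron et al., 2013, Chapter 2).** For each $a$ in a finite set $\mathcal N$, let $W_1(a),\dots,W_N(a)$ be independent, with values in $[0,b]$ and second moments at most $\sigma^2$. Then

$$\mathbb E\max_{a\in\mathcal N}\frac1N\sum_i\big(W_i(a)-\mathbb EW_i(a)\big)\le\sqrt{\frac{2\sigma^2\log|\mathcal N|}{N}}+\frac{b\log|\mathcal N|}{3N}.$$

Now fix $x_1,\dots,x_N$. Let $F$ be the closed convex hull of the vectors $\pm(g(x_i))_{i\le N}$, for $g\in\mathcal G$. Let $\|\cdot\|_F$ be the norm on $\operatorname{span}F$ whose unit ball is $F$, so that $\|u\|_{\mathcal G}=\max_{f\in F}\langle u,f\rangle$.

Write $\ell(r)=\max\{(1-\epsilon)r,-\epsilon r\}$. This function is 1-Lipschitz, and

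$$\rho(\tau,s)=s+\ell(s-\tau)/\epsilon. \tag{8}$$

**Lemma A.1 (Structure of the program).** *Let $v\in[0,1]^N$.*

*(a) The solution $\hat u$ of (4) is equivariant under permutations of the pairs $(x_i,v_i)$, and $\hat u_i$ is nondecreasing in $v_i$.*

*(b) The function $\sum_i\ell(v_i-f_i)+\lambda N\|f\|_F$ has a minimizer $\hat f$, and $\|\hat f\|_F\le1/\lambda$. If $\hat u_i<1-\epsilon$, then $v_i\le\hat f_i$. If $\hat u_i>-\epsilon$, then $v_i\ge\hat f_i$.*

*Proof.* (a) The feasible set is compact and convex, and contains $0$. So the maximizer of smallest norm is unique, and hence equivariant. Suppose that $v'$ differs from $v$ only at $i$ and has solution $\hat u'$. Adding $\langle\hat u-\hat u',v\rangle\ge0$ and $\langle\hat u'-\hat u,v'\rangle\ge0$ gives $(\hat u_i'-\hat u_i)(v'_i-v_i)\ge0$.

(b) A minimizer exists by coercivity, and comparison with $f=0$ bounds its norm. Consider $\langle u,v-f\rangle+\lambda N\|f\|_F$ for $u\in[-\epsilon,1-\epsilon]^N$. Its maximum over $u$ is the function in (b). Its infimum over $f$ is $\langle u,v\rangle$ if $\|u\|_{\mathcal G}\le\lambda N$, and $-\infty$ otherwise. The minimax theorem therefore gives

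$$\sum_i\hat u_i(v_i-\hat f_i)+\langle\hat u,\hat f\rangle=\sum_i\ell(v_i-\hat f_i)+\lambda N\|\hat f\|_F .$$

Each term on the left is at most the corresponding term on the right. Hence $\hat u_i(v_i-\hat f_i)=\ell(v_i-\hat f_i)$ for all $i$, which gives both implications. ∎

**Lemma A.2 (A small net).** *Let $\mathcal A$ be obtained from $\lambda^{-1}F$ by clipping each coordinate to $[0,1]$. If $C_0$ is large enough and (5) holds, then $\mathcal A$ has a $p^2$-net $\mathcal N\subseteq[0,1]^N$ with $\log|\mathcal N|\le p^3N$.*

*Proof.* Suppose that $k$ indices are $t$-shattered by $\mathcal A$, and let $u$ be supported on them. Apply shattering to the sign pattern of $u$ and to the opposite pattern. Clipping is nondecreasing and 1-Lipschitz, so we obtain $f,f'\in\lambda^{-1}F$ with $u_i(f_i-f_i')\ge t|u_i|$ for all $i$. Thus

$$t\|u\|_1\le\langle u,f-f'\rangle\le2\|u\|_{\mathcal G}/\lambda .$$

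Since $u$ was arbitrary, $\gamma(k)\ge t\lambda/2$. For $t=c_1p^2$ and $C_0>2/c_1$, this contradicts (5). So $\mathrm{vc}(\mathcal A,c_1p^2)<k$.

Fact 1 now gives a net with $\log|\mathcal N|\le2C_1k\log(2/p)$. This is at most $p^3N$ when $C_0\ge2C_1$. Clipping the net places it in $[0,1]^N$. ∎

**Lemma A.3 (Oscillation along a path).** *Let $\psi_0,\dots,\psi_Q$ be real numbers, and let $c\ge1$. Let $o_i$ be the maximum minus the minimum of $\psi_{i'}$ over $|i'-i|\le c$. Then*

$$\sum_{i=0}^Qo_i\ge\min\{c,Q\}\,|\psi_Q-\psi_0|.$$

*Proof.* Assume $Q\ge1$ and put $h=\min\{c,Q\}$. Fix $r\in\{0,\dots,h-1\}$. Walk through $0,\ r+h,\ r+2h,\dots$, stopping at $Q$ as soon as it is reached or passed. The successive steps lie in the windows centered at $r,\ r+h,\dots$. Hence $\sum_{i\equiv r\ (\mathrm{mod}\ h)}o_i\ge|\psi_Q-\psi_0|$. Sum over $r$. ∎

## B Proofs

### B.1 Proof of Theorem 3.1

Given everything except $R$, a label $y$ is included with probability $\mathrm{vote}(y)/m$. For a fixed score, $\tau_*$ is a uniformly chosen individual threshold. It therefore suffices to prove both parts for one individual CP, conditionally on the training data.

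Let $(x_N,s_N)$ come from the true test sample. The tuples $(x_i,s_i,B_i,V_i)$, $i\le N$, are then i.i.d.

**Part (i).** Given these tuples, the test label is covered with probability $1-\epsilon-\hat u_N$. By equivariance, the deviation (1) equals

$$-\mathbb E[g(x_N)\hat u_N]=-\frac1N\,\mathbb E\sum_ig(x_i)\hat u_i .$$

The constraint in (4) places this in $[-\lambda,\lambda]$.

**Part (ii).** Let $\tau_i$ be the threshold of the cut

$$\{t\in(0,1]:\ \hat u_i+\epsilon<U\text{ when }v_i\text{ is replaced by }t\}.$$

It does not depend on $(B_i,V_i)$. The individual CP uses the threshold $\tau_N$ when $B_N=0$, and its loss is always at most $1/\epsilon$. By symmetry, its expected loss is at most

$$\frac p\epsilon+\mathbb E\,\frac1N\sum_i\rho(\tau_i,s_i). \tag{9}$$

For the rest of the proof, condition on $(x_i,s_i)_{i\le N}$ and on $U\in(0,1)$.

*Step 1: reduce the $N$ thresholds to one fit.* For $\tau,s\in[0,1]$,

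$$\rho(\tau,s)=\int_0^1\big(\mathbf 1\{t<\tau\}+\epsilon^{-1}\mathbf 1\{\tau<t<s\}\big)\,dt .$$

Since $(B_i,V_i)$ is independent of $\tau_i$,

$$\mathbb E\rho(\tau_i,s_i)=\mathbb E\Big[\frac{B_i}p\big(\mathbf 1\{V_i<\tau_i\}+\epsilon^{-1}\mathbf 1\{\tau_i<V_i<s_i\}\big)\Big].$$

Let $\hat u$ and $\hat f$ be the solutions for the realized vector $v$. Let $\bar f\in\mathcal A$ be the clipped version of $\hat f$.

Suppose that $B_i=1$, so that $v_i=V_i$. If $V_i<\tau_i$, then $\hat u_i<U-\epsilon<1-\epsilon$, and Lemma A.1 gives $V_i\le\bar f_i$. If $V_i>\tau_i$, then $\hat u_i\ge U-\epsilon>-\epsilon$, and Lemma A.1 gives $V_i\ge\bar f_i$.

For $a\in[0,1]^N$ and $h\ge0$, define

$$W_i(a,h)=\frac{B_i}p\big(\mathbf 1\{V_i\le a_i+h\}+\epsilon^{-1}\mathbf 1\{a_i-h\le V_i<s_i\}\big).$$

We have shown that

$$\mathbb E\rho(\tau_i,s_i)\le\mathbb EW_i(\bar f,0). \tag{10}$$

*Step 2: the fit cannot follow the noise.* The net $\mathcal N$ of Lemma A.2 depends only on the $x_i$. Choose $\hat a\in\mathcal N$ within distance $p^2$ of $\bar f$.

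At most $p^2N$ indices have $|\bar f_i-\hat a_i|>p$. Every other index has $W_i(\bar f,0)\le W_i(\hat a,p)$. Since $W_i\le2B_i/(\epsilon p)$,

$$\frac1N\sum_iW_i(\bar f,0)\le\frac1N\sum_iW_i(\hat a,p)+\frac{2p}\epsilon .$$

For fixed $a$, the variables $W_i(a,p)$ are independent. Their means are at most $\rho(a_i,s_i)+2p/\epsilon$, and their second moments are at most $4/(\epsilon^2p)$. Because $\log|\mathcal N|\le p^3N$, the bound in Fact 2 is at most

$$\frac{\sqrt8\,p}{\epsilon}+\frac{2p^2}{3\epsilon}\le\frac{4p}{\epsilon}.$$

Finally, $\rho$ is $(1/\epsilon)$-Lipschitz in its first argument. Replacing $\hat a$ by $\bar f$ thus changes the average loss by at most $p^2/\epsilon\le p/\epsilon$. Adding these four errors gives

$$\mathbb E\,\frac1N\sum_iW_i(\bar f,0)\le\mathbb E\,\frac1N\sum_i\rho(\bar f_i,s_i)+\frac{9p}\epsilon. \tag{11}$$

*Step 3: compare with the benchmark.* The vector $(f(x_i))_i$ has $F$-norm at most $\|w\|_1$. Clipping $\hat f_i$ does not increase $\ell(s_i-\hat f_i)$, and $|v_i-s_i|\le B_i$. By optimality of $\hat f$,

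$$\sum_i\ell(s_i-\bar f_i)\le\sum_i\ell(v_i-\hat f_i)+\sum_iB_i\le\sum_i\ell(s_i-f(x_i))+\lambda N\|w\|_1+2\sum_iB_i .$$

By (8), this yields

$$\mathbb E\,\frac1N\sum_i\rho(\bar f_i,s_i)\le\frac1N\sum_i\rho(f(x_i),s_i)+\frac{2p+\lambda\|w\|_1}\epsilon. \tag{12}$$

Combining (9)–(12) and removing the conditioning proves (6). ∎

### B.2 Proof of Theorem 3.2

Fix the seeds. An individual set can change only if its training split or its calibration split changes. So at most $b=c_{tr}m_2+cm_1=\kappa m$ votes change, which proves the inclusions.

The level $R$ is independent of the clean votes and the test sample. Given those, each label lies in $\mathbb C_*\setminus\mathbb C_{\rm in}$ with probability at most $\kappa$. The same holds for $\mathbb C_{\rm out}\setminus\mathbb C_*$. Together with Theorem 3.1(i), this proves (i). Integrating over $\nu$ proves (ii).

For (iii), order the clean thresholds as $\tau_{(1)}\ge\dots\ge\tau_{(m)}$. Set $\tau_{(r)}=1$ for $r<1$ and $\tau_{(r)}=0$ for $r>m$. The clean and poisoned thresholds both lie in $[\tau_{(R+b)},\tau_{(R-b)}]$. By telescoping,

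$$\frac1m\sum_{r=1}^m\big(\tau_{(r-b)}-\tau_{(r+b)}\big)\le\frac{2b}m=2\kappa .$$

The claim follows because $\rho$ is $(1/\epsilon)$-Lipschitz. ∎

### B.3 Proof of Theorem 3.3

Put $\beta=\epsilon/2$. By (3) and the hypothesis, there are points $x_1,\dots,x_k$ and a number $\gamma_0>0$ such that

$$\|u\|_{\mathcal G}\ge\gamma_0\|u\|_1\ \text{ for all }u\in\mathbb R^k,\qquad \mathrm{Err}(0)\le\beta\gamma_0/200 .$$

The first inequality forces the points to be distinct.

For $t\in[0,1]^k$, let $P_t\in\mathcal P_0$ have $X$ uniform on these points and $\beta_{x_j}=\beta t_j$. Call the component $\mathrm{Unif}(0,1/8]$ *narrow* and the component $\mathrm{Unif}(0,1]$ *wide*.

For a dataset $S$, let $a_j(S)$ be the probability that the output at $x_j$ contains a fresh narrow label. Let $L_j(S)$ be its expected length, which is also the probability that it contains a fresh wide label. Both quantities average over the seed.

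*Step 1: coverage is accurate at a typical point.* Define

$$e_j(t)=\mathbb E_{S\sim P_t^n}\big[(1-\beta t_j)a_j(S)+\beta t_jL_j(S)\big]-(1-\epsilon).$$

The clean deviation on $g$ is $\frac1k\sum_jg(x_j)e_j(t)$. Therefore

$$\frac1k\sum_j|e_j(t)|\le\frac{\mathrm{Err}(0)}{\gamma_0}\le\frac\beta{200}\qquad\text{for every }t. \tag{13}$$

*Step 2: a prior and a path of datasets.* Draw the $t_j$ independently. Each equals $1$ with probability $0.8$, equals $0$ with probability $0.1$, and is uniform on $(0,1)$ with probability $0.1$. Let $J$ be the index of the test input.

Generate each calibration sample from five independent variables: an input $x_j$, a $\mathrm{Bernoulli}(\beta)$ mark, a uniform $\xi\in(0,1)$, a narrow label and a wide label. The sample shows its wide label exactly when it is marked and $\xi<t_j$.

Let $Q$ be the number of marked samples at $x_J$, and order these samples by increasing $\xi$. For $0\le i\le Q$, let $S^{(i)}$ be the dataset in which the first $i$ of them show wide labels and the other $Q-i$ show narrow labels. All remaining samples are unchanged. Put $\psi_i=a_J(S^{(i)})$.

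The path $(S^{(i)})_{i\le Q}$ is independent of $t_J$. The actual dataset is $S^{(I)}$, where $I$ counts the marked samples at $x_J$ with $\xi<t_J$. If $t_J=0$, then $I=0$. If $t_J=1$, then $I=Q$.

If $t_J$ is uniform, then $I$ is uniform on $\{0,\dots,Q\}$ given the path. Indeed, the rank of $t_J$ among $Q+1$ independent uniforms is independent of the relative order of the others.

*Step 3: the ends of the path differ.* Conditioning on $t_J=0$, which has probability $0.1$, (13) gives

$$\mathbb E\psi_0\le1-\epsilon+\beta/20 .$$

The procedure is informative, so $\mathbb E[L_J\mid t_J=1]\le0.5/0.8=5/8$. Conditioning on $t_J=1$, (13) then gives

$$(1-\beta)\,\mathbb E\psi_Q+5\beta/8\ge1-\epsilon-\beta/160 .$$

Since $\epsilon\le1/4$,

$$(1-\beta)\big(\mathbb E\psi_Q-(1-\epsilon)\big)\ge\beta\Big(1-\epsilon-\frac58\Big)-\frac\beta{160}\ge\frac{19\beta}{160}.$$

Hence $\mathbb E[\psi_Q-\psi_0]\ge11\beta/160\ge\beta/16$.

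We have $\mathbb EQ=n\beta/k$, so Markov's inequality gives $\Pr[Q>32n/k]\le\beta/32$. It follows that

$$\mathbb E\big[\,|\psi_Q-\psi_0|\ \mathbf 1\{1\le Q\le32n/k\}\big]\ge\beta/32. \tag{14}$$

In particular, $k\le32n$.

*Step 4: two attacks.* The adversary knows $t$, the dataset and the test sample. It draws the unobserved variables of Step 2, and the component of the test label, from their conditional distribution. All variables then have the joint law described above.

If the test label is wide, the adversary does nothing. If it is narrow, the first attack moves to a dataset $S^{(i)}$ that maximizes $\psi_i$ over $|i-I|\le c$. The second attack moves to a minimizer. Each attack changes at most $c$ labels and ignores the seed.

Given that the test label is narrow, its value is independent of $J$, the path, $I$ and the seed. So the marginal coverages under the two attacks differ by $\mathbb E[(1-\beta t_J)\,o_I]$, with $o_i$ as in Lemma A.3. For each $t$, this difference is at most $2\,\mathrm{Err}(c)$.

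Average over $t$, and keep only the event that $t_J$ is uniform. Using $\beta\le1/8$ and Lemma A.3,

$$2\,\mathrm{Err}(c)\ge\frac1{10}\cdot\frac78\ \mathbb E\Big[\frac{\min\{c,Q\}}{Q+1}\,|\psi_Q-\psi_0|\Big].$$

When $1\le Q\le32n/k$, the fraction is at least $\frac1{64}\min\{1,ck/n\}$. By (14),

$$\mathrm{Err}(c)\ge\frac7{160}\cdot\frac1{64}\cdot\frac\epsilon{64}\,\min\{1,ck/n\}\ge10^{-5}\epsilon\,\min\{1,ck/n\}.\qquad∎$$

### B.4 Proof of Theorem 3.4

**Part (i).** Set

$$p=\epsilon\theta/13,\qquad H=C_0p^{-3}\log(2/p),\qquad K=9H,\qquad N=\lceil Hk\rceil\le2Hk .$$

Suppose first that $N\le n$ and $C_0\gamma(k)\le p^3$. Take

$$\lambda=\max\{C_0\gamma(k)/p^2,\ k/n\}\le p,\qquad m_2=\lfloor n/N\rfloor\ge n/(2N).$$

Then (5) holds. Applying (6) to the constants in $[0,1]$ bounds the excess loss by $13p/\epsilon=\theta$. For $c\ge1$, Theorem 3.2 gives

$$\mathrm{Err}(c)\le\lambda+2c/m_2\le H\gamma(k)+k/n+8Hck/n\le K\big(\gamma(k)+ck/n\big).$$

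It also shows that an attack adds at most $2c/(\epsilon m_2)$ to the loss. Error never exceeds $1$ and loss never exceeds $1/\epsilon$, so both claims follow.

In the remaining case, $N>n$ or $C_0\gamma(k)>p^3$. Either way, $K\Psi_k(c)\ge1$ for all $c\ge1$, so any $\theta$-efficient procedure suffices. The family $\{1\}$ has $\gamma(2)=0$, and $n\ge K$. The first case, applied to that family with $k=2$, supplies such a procedure.

**Part (ii).** Let $k$ be the smallest positive integer with $\epsilon\gamma(k)/400\le\mathrm{Err}(0)$. It exists, because Theorem 3.3 shows that $32n+1$ has this property. For all $c$,

$$\mathrm{Err}(c)\ge\mathrm{Err}(0)\ge\epsilon\gamma(k)/400 .$$

If $k=1$, then $\gamma(k)=1$ and we are done. Otherwise Theorem 3.3 applies to $k-1\ge k/2$, and gives

$$\mathrm{Err}(c)\ge\tfrac12\,10^{-5}\epsilon\,\min\{1,ck/n\}.$$

The larger of the two bounds is at least $10^{-6}\epsilon\,\Psi_k(c)$.

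Finally, (7) follows from (i) and (ii), because $\theta$-efficient procedures are informative. ∎

### B.5 Proof of Corollary 4.1

By (7), it suffices to evaluate $\Psi^*=\min_k\Psi_k(c)$. Since $\gamma$ is nonincreasing, every $k$ satisfies

$$\min\{\gamma(k),\eta k\}\le\Psi^*\le\gamma(k)+\eta k. \tag{15}$$

In particular, $\gamma(k)\asymp k^{-a}$ implies $\Psi^*\asymp\eta^{a/(1+a)}$. The estimates of $\gamma$ below use standard arguments.

**Rows 1 and 2.** If the span has dimension $d$, linear dependence gives $\gamma(d+1)=0$. Also, $\Psi^*\ge\eta$ always holds.

**Row 3.** Choosing $u$ to be random signs gives $\gamma(k)\le\sqrt{2\log(2M)/k}$. Taking $k=\lceil(\log M)^{1/3}\eta^{-2/3}\rceil$ in (15) proves the upper bound.

For the lower bound, split $k=ar$ points into $a$ blocks of size $r$. Fix $u$ with $\|u\|_1=1$, and let $\sigma$ be a uniform sign vector. On each block $B$ we have $\mathbb E\langle\sigma_B,u_B\rangle^4\le3\|u_B\|_2^4$. The Paley–Zygmund inequality and symmetry give

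$$\Pr\big[\langle\sigma_B,u_B\rangle\ge\|u_B\|_2/2\big]\ge3/32>1/11 .$$

The blocks are independent, and $\|u_B\|_2\ge\|u_B\|_1/\sqrt r$. Hence $\langle\sigma,u\rangle\ge1/(2\sqrt r)$ with probability at least $11^{-a}$.

The $\ell_1$ unit sphere has a $1/(4\sqrt r)$-net of size at most $(9\sqrt r)^k$. Suppose that

$$M-1>11^a\,k\log(9\sqrt r). \tag{16}$$

A union bound over the net then yields $M-1$ sign vectors with $\max_\sigma\langle\sigma,u\rangle\ge\|u\|_1/(4\sqrt r)$ for all $u$. Use the groups $\{\sigma=1\}$ together with $\mathbb X$. Since $\sigma=2\cdot\mathbf 1\{\sigma=1\}-1$, this family has $\gamma(k)\ge1/(12\sqrt r)$.

Take $a=\lceil(\log M)/10\rceil$ and $r=\lceil(a\eta)^{-2/3}\rceil$. Then $a\eta\le2$, so $r\le3(a\eta)^{-2/3}$ and $k\le4/\eta\le4\sqrt M$. Also $11^a\le11M^{1/4}$. Thus (16) holds once $M$ exceeds an absolute constant.

Both $\gamma(k)$ and $\eta k$ are then $\Omega((a\eta)^{1/3})$, and (15) gives the lower bound. For bounded $M$, the bound $\Psi^*\ge\eta\ge M^{-1/2}$ suffices.

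**Row 4.** Any $k$ points in $\mathbb R^d$ have a sign coloring with halfspace discrepancy $O(k^{1/2-1/(2d)})$. For $d\ge2$ this is due to Matoušek (1995), and for $d=1$ alternating signs suffice. So $\gamma(k)\lesssim k^{-(d+1)/(2d)}$.

The converse is a weighted form of the lower bound of Alexander (1990), and we include a proof. Choose $x_0,\dots,x_k$ in the unit ball at mutual distances greater than $2r$, where $r\asymp k^{-1/d}$. Given $u\in\mathbb R^k$, put $u_0=-\sum_{i\ge1}u_i$, so that $|u_0|\le\|u\|_{\mathcal G}$. Let $\mu=\sum_{i=0}^ku_i\delta_{x_i}$.

For a unit vector $e$, the function $t\mapsto\mu\{x:\langle e,x\rangle\le t\}$ is supported in $[-1,1]$ and bounded by $2\|u\|_{\mathcal G}$. Its Fourier transform at $\zeta$ has modulus $|\hat\mu(\zeta e)|/|\zeta|$. Plancherel's theorem and polar coordinates give

$$\|u\|_{\mathcal G}^2\gtrsim\int_{\mathbb R^d}|\hat\mu(\omega)|^2\,|\omega|^{-d-1}\,d\omega .$$

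Fix a nonzero smooth function $\varphi$ supported in the unit ball. Then $|\hat\varphi(\omega)|^2|\omega|^{d+1}$ is bounded. So the last integral is at least a constant times

$$r^{d+1}\int|\hat\mu(\omega)\hat\varphi(r\omega)|^2d\omega\ \asymp\ r^{d+1}\Big\|\sum_{i=0}^ku_i\,r^{-d}\varphi\Big(\frac{\cdot-x_i}r\Big)\Big\|_{L_2}^2\ \gtrsim\ r\|u\|_2^2\ \ge\ \frac rk\|u\|_1^2 ,$$

where we used that the translates have disjoint supports. Hence $\gamma(k)\asymp k^{-(d+1)/(2d)}$.

**Row 5.** Put $q=\lceil\alpha\rceil-1$. The unit ball consists of the functions whose derivatives of order $0,\dots,q$ are bounded by $1$, and whose derivatives of order $q$ are $(\alpha-q)$-Hölder with constant $1$.

Place $k$ disjoint smooth bumps with radius of order $k^{-1/d}$ and height of order $k^{-\alpha/d}$. Giving them the signs of $u$ shows that $\gamma(k)\gtrsim k^{-\alpha/d}$.

Conversely, let $D$ be the dimension of the space of polynomials of degree at most $q$, and let $k>D$. Divide $[0,1]^d$ into $\lfloor((k-1)/D)^{1/d}\rfloor^d$ equal cubes. Among any $k$ points, some $D+1$ lie in one cube. Choose $u\ne0$ on these points that annihilates all such polynomials. Taylor's theorem gives $\|u\|_{\mathcal G}\lesssim k^{-\alpha/d}\|u\|_1$.

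**Row 6.** On a shattered set, one group selects the positive entries of $u$ and another selects the negative entries. So $\gamma(k)\ge1/2$ for all $k$. ∎

## C Complexity Analysis

For finite $\mathcal G$, (4) is a linear program with $N$ bounded variables and $2|\mathcal G|$ further constraints. Choosing the solution of smallest norm is a convex quadratic program. Testing one label requires $m_1m_2$ such solves, which can run in parallel. For infinite $\mathcal G$, the running time depends on how the constraint in (4) can be evaluated, and we make no general claim.

## D Limitations

The constant $K$ is polynomial in $1/(\epsilon\theta)$, and we do not determine its optimal dependence on $\theta$. Letting $\theta$ decrease like $1/\log n$ gives vanishing clean excess loss and costs polylogarithmic factors in (7). With probability $p$, the test score is replaced by noise, and the individual set is then $\emptyset$ or $\mathbb Y$. This cost is included in (6).

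Our optimality results concern the calibration of a fixed score against an adversary who knows the test sample. Theorem 3.2 also covers training poisoning, but we do not show that its term $c_{tr}/m_1$ is optimal. Finally, the groups depend only on $x$, and all coverage statements average over the calibration data and the seeds.
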